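# A sharp threshold for the equilibration of network spectra under rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random networks with given degrees are usually sampled by rewiring, and their extreme Laplacian eigenvalues are then used to predict synchronization and diffusion. We determine how much rewiring these eigenvalues need. We consider connected simple networks with $M\to\infty$ links and uniformly integrable degrees, which includes power laws with exponent $\gamma>2$. The minimum degree $k_0\ge3$ is fixed and is attained by a positive fraction of the nodes. After $(1+\varepsilon)M\ln M/(2j_*)$ attempted switches, from any initial network, the algebraic connectivity and both extreme nontrivial eigenvalues of the normalized Laplacian converge in probability to their ensemble values. With $1-\varepsilon$ in place of $1+\varepsilon$, there is an initial network for which both spectral gaps stay below those values. The integer $j_*$ is explicit, depends only on $k_0$, and equals 5 for $k_0=3$.

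---

The rate at which a network reaches consensus, the relaxation of a random walk on it, and the stability of its synchronized states are all set by extreme Laplacian eigenvalues [1,2]. Degrees alone do not fix these eigenvalues, since networks with the same degrees can have very different spectral gaps [3]. Kim and Motter [1] gave evidence that such differences are rare: in random scale-free networks the gaps are *ensemble averageable*, meaning that their variance vanishes for large size. To sample the ensemble they built one network with $M$ links and rewired it $4M^2$ times, rejecting moves that made it disconnected or nonsimple.

How long does the spectrum remember the initial network? Practical prescriptions often use a fixed number of switches per link [4]. Mixing theorems give sufficient times. These are polynomial for regular and power-law degrees [5] and of order $M\ln M$ for bipartite graphs of fixed degree, with recent progress when the maximum degree is a small power of the size [6]. Polynomial bounds are also known for connected regular graphs [7]. With no constraints, the rewiring of pairings mixes abruptly at $\frac12M\ln M$ steps [8]. Direct spectral results show that rewiring produces expanders, for regular graphs of at least logarithmic degree [9]. As for the ensemble value itself, Friedman's theorem gives it for regular graphs [10], and Samukhin, Dorogovtsev, and Mendes argued that in general it depends only on the minimum degree [11]. None of these results locates the time at which that value is reached.

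In this Letter we find that time, including its leading constant, for the constrained algorithm of Ref. [1] under the degree assumptions stated below. We also obtain the worst-case gap at earlier times. It is first of order $(T/M\ln M)^2$ after $T$ steps, and then climbs an explicit staircase. The reason is that the initial network affects the gap only through small subgraphs that the rewiring has not yet erased. We identify the most harmful of these by solving an extremal problem for nonbacktracking walks.

We consider degree sequences $k_1,\dots,k_N$ with even sum $2M$, and let $N\to\infty$. We assume throughout that the minimum degree $k_0\ge3$ is fixed, that the fraction of nodes of degree $k_0$ is bounded away from zero, and that

$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\sum_{i:\,k_i>K}k_i=0.\tag{1}$$

Thus $M$ is of order $N$, and any $o(N)$ nodes have total degree $o(N)$. Independent power-law degrees with $\gamma>2$ and $k\ge k_0$, conditioned on an even sum, satisfy these assumptions in probability, which suffices.

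Give node $i$ a set of $k_i$ stubs, so that a network is a pairing $\sigma$ of the $2M$ stubs. The initial network $\sigma_0$ is any connected simple one. At each step we select two stubs independently and uniformly and exchange their partners, unless the result is disconnected or nonsimple. Every *switch* of two links is thus proposed with probability $M^{-2}$. The time $T$ counts all steps, including rejected ones.

Let $A$ and $D$ be the adjacency and degree matrices. We write $\lambda_2$ for the second smallest eigenvalue of $L=D-A$, and $\mu_2,\mu_N$ for the second smallest and the largest eigenvalue of $D^{-1}L$. The min-max principle gives $\lambda_2\ge k_0\mu_2$.

For $j\ge3$, write $j=\binom s2+i$ with $0\le i<s$. Let $\Gamma_j$ be the complete graph on $s$ nodes, with one more node joined to $i$ of them if $i>0$. Let $r_j$ be the largest real root of

$$(r+2-s)\left[(r^2-1)(r^2+r+s-1)+i(r+s-1)\right]=i(i-1)\,r(r+1).\tag{2}$$

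With $q=k_0-1$ and $R_j=\max(r_j,\sqrt q)$, define

$$g_j=k_0-R_j-\frac q{R_j},\qquad g_*=k_0-2\sqrt q,\qquad j_0=\binom{k_0+1}2 .$$

Below, "w.h.p." means with probability tending to one, uniformly in $\sigma_0$.

**Theorem.** *Under the assumptions above, fix $c>0$ and let $T=\lfloor\frac c2M\ln M\rfloor$. The following hold w.h.p. at time $T$.*

*(a) For every initial network:*

- *the numbers $\lambda_2$, $k_0\mu_2$, and $k_0(2-\mu_N)$ are at most $g_*+o(1)$;*
- *if $3\le j<j_0$ and $c>1/(j+1)$, all three are at least $g_j-o(1)$;*
- *if $c<1/j_0$, then $\mu_2\ge c^2/100$.*

*(b) There is an initial network, independent of $c$, for which:*

- *if $3\le j<j_0$ and $c<1/j$, then $\lambda_2\le g_j+o(1)$;*
- *if $c<1/j_0$, then $\lambda_2\le3j_0^2c^2$.*

By the Markov property, part (a) also holds at any later deterministic time. For $3\le j<j_0$ and $1/(j+1)<c<1/j$, the worst-case limit of both $\lambda_2$ and $k_0\mu_2$ is exactly $g_j$. The threshold is therefore

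$$T_*=\frac{M\ln M}{2j_*},\qquad j_*=\min\{j:\ r_j>\sqrt q\,\}.\tag{3}$$

Equation (2) gives the following values.

| $k_0$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $j_*$ | 5 | 6 | 8 | 8 | 9 | 10 | 10 | 12 |

In general $\binom s2<j_*\le\binom{s+1}2$ for $s=\lfloor\sqrt q\rfloor+2$, so $j_*=k_0/2+O(\sqrt{k_0})$. In all cases $j_*<j_0$. The uniform ensemble of connected simple networks is stationary, so part (a) also shows that $g_*$ is its limiting value.

We start the proof with the effect of a small subgraph on the spectrum. The tool is the Bethe Hessian $P(r)=(r^2-1)I+D-rA$ [12], for real $|r|>1$, with quadratic form

$$\langle f,P(r)f\rangle=(r^2-1)\|f\|^2+\sum_{uv}\left(f_u^2+f_v^2-2rf_uf_v\right).$$

The sum runs over links, and each summand is at least $-(r^2-1)\min(f_u^2,f_v^2)$. If $W_t=\{v:f_v^2>t\}$ spans $e(W_t)$ links, it follows that

$$\langle f,P(r)f\rangle\ge(r^2-1)\int_0^\infty\big[\,|W_t|-e(W_t)\,\big]\,dt.\tag{4}$$

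The nonbacktracking matrix of a graph $H$ acts on directed links by $(Bx)_{vw}=f_v-x_{wv}$, where $f_v=\sum_{u\sim v}x_{uv}$. Call its spectral radius $r(H)$. The Ihara–Bass formula [13] states that $\det(rI-B)=(r^2-1)^{e(H)-|H|}\det P(r)$. By continuity from large $r$, both $P(r)$ and $P(-r)$ are positive definite for $r>\max(1,r(H))$.

If $H$ is connected, has minimum degree at least two, and is not a cycle, then $B$ is irreducible [13]. Its positive eigenvector then satisfies, at $r=r(H)$,

$$x_{vw}=\frac{rf_v-f_w}{r^2-1},\qquad P(r)f=0.\tag{5}$$

For $\Gamma_j$ with $i\ge2$, the vector $f$ is constant on each of the three types of node. The resulting $3\times3$ determinant is $r-1$ times the difference of the two sides of Eq. (2), so $r(\Gamma_j)=r_j$. For $i\le1$ both numbers equal $s-2$.

Call a link a *cycle link* if it is not a bridge. The first lemma is a nonbacktracking analogue of Rowlinson's theorem on the adjacency matrix. Its proof adapts Kelmans's shifting and Stanley's edge count [14].

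**Lemma 1.** *A simple graph $H$ with at most $j$ cycle links, $j\ge3$, has $r(H)\le r_j$.*

*Proof.* Contracting a bridge preserves simplicity. It maps closed nonbacktracking walks, up to rotation, injectively to ones that are no longer, so it does not lower their growth rate $r(H)$. We may thus maximize $r(H)$ over graphs with at most $j$ links.

Choose a maximizer with the fewest nodes, $n$, and then with the largest $\sum_v d_v^2$, where $d_v$ are its degrees. We may assume $r=r(H)>s-2$. Then Eq. (5) applies, and we normalize $\max f=1$.

*Step 1: if $f_u\ge f_v$, every neighbor of $v$ other than $u$ is a neighbor of $u$.* Call a node outside $\{u,v\}$ private if it is adjacent to exactly one of them. Let $X_u$ be the sum of $x_{wu}$ over private neighbors $w$ of $u$, and define $X_v$ likewise. If $u,v$ have $t$ common neighbors, Eq. (5) gives

$$\kappa(f_u-f_v)=X_u-X_v,\qquad\kappa=1+\frac t{r^2-1}+\frac{A_{uv}}{r-1}.$$

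Suppose $X_v>0$, so that also $X_u>0$. Move the private links of $v$ to $u$. This gives a graph $H'$ with larger $\sum d_w^2$.

Put $f'_u=f_u+X_v/\kappa$, $f'_v=f_v-X_v/\kappa$, and $f'=f$ elsewhere. On the link $uv$ and the links from $u,v$ to common neighbors, define $x'$ from $f'$ by Eq. (5). On all other links, moved or not, keep the old values.

The incoming sums of $x'$ equal $f'$, by the definition of $\kappa$. Hence $B'x'=rx'$, except on links from $u$ to private nodes, where $B'x'\ge rx'$ because $f'_u\ge f_u\ge f_v$. Taking positive parts gives $B'x'_+\ge rx'_+$ with $x'_+\ne0$. So $r(H')\ge r$, a contradiction.

By Step 1, a node $u$ with $f_u=1$ is adjacent to all others. Summing $rx_{wu}=(Bx)_{wu}$ over $w$ gives

$$\sum_{vw\in H-u}(f_v+f_w)=r(r+1).\tag{6}$$

Since $r\le n-2$, we have $n\ge s+1$. Then $r(r+1)/2\le j-s$, which implies $r<s-1$ and $i\ge2$.

*Step 2: $n=s+1$.* Suppose $n\ge s+2$. Equation (5) at $u$ gives $S:=\sum_vf_v=r+1+(n-2)/r>s$. At any node $v$, it shows that $v$ and its neighbors carry total $f$-mass at most $Sf_v$.

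Let $z$ minimize $f$, and let $b\ge2$ be its degree. By Step 1 the neighbors of $z$ are adjacent to all nodes, so they have $f=1$. Also $rf_z>1$, since $x_{zu}>0$. Deleting $z$ raises $\langle f,P(r)f\rangle$ from zero to $b(rf_z-1)$.

Adding a link $vw$ lowers the form by $2rf_vf_w-f_v^2-f_w^2$, which is increasing in both variables on $[f_z,1]^2$. Call $v$ heavy if $f_v\ge1/2$, and light otherwise. If $v$ is heavy, the decrease is at least $rf_z-\frac14-f_z^2$ when $f_z\le\frac12$, and at least $2(r-1)f_z^2$ otherwise. Both are at least $rf_z-1$. By minimality of $n$, at most $b-1$ missing links of $H-z$ can therefore have a heavy end.

In total $H-z$ misses at least $\binom{s+1}2-j+b>b$ links. So it has $\ell\ge2$ light nodes, and $z$ is light, which gives $b<S/2$. Some light node of $H-z$ misses at most $(b-1)/\ell$ heavy nodes, and its nonneighbors carry mass above $S/2$. Thus

$$\frac S2<\frac{S/2-1}\ell+\frac\ell2 .$$

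This gives $S<\ell+1$, and hence $\ell\ge s$.

Let $h=n-1-\ell\ge2$ be the number of heavy nodes, and let $m$ count the links of $H-u$ with a light end. Equation (6) gives

$$h+\ell+\frac m4\le j-\frac{r(r+1)}2<2s-2,$$

so $h+m/4<s-2$. The $b-1$ links of $z$ in $H-u$ compensate for the missing heavy–light links, so $m\ge(h-1)\ell$. This forces $h\le4$. Equation (6) also gives $m\ge\binom{s-1}2-\binom{h-1}2$. For $h=2,3,4$ we obtain $2+(s-1)(s-2)/8<s-2$, that is, $s^2-11s+34<0$. This is impossible.

*Step 3: the complement may be taken to be a star.* By our choice of $H$, it has exactly $j$ links, so its complement has $m=s-i\le s-2$ links. Let $E$ and $\bar D$ be the unsigned incidence matrix and the degree matrix of the complement. Put $\alpha=r^2+r+s-1$ and $\Lambda=\alpha I-(r+1)\bar D$. Since $r>s-2$, we have $\alpha>(r+1)m$, so $\Lambda\succ0$.

Now $P(r)=Y-r\mathbf1\mathbf1^{\mathsf T}$ with $Y=\Lambda+rEE^{\mathsf T}$, and Eq. (5) gives $r\mathbf1^{\mathsf T}Y^{-1}\mathbf1=1$. Using $(Y-\alpha I)\mathbf1=(r-1)E\mathbf1$, we find

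$$\mathbf1^{\mathsf T}Y^{-1}\mathbf1=\frac n\alpha-\frac{2m(r-1)}{\alpha^2}+\frac{(r-1)^2}{\alpha^2}\,\mathbf1^{\mathsf T}V(I+rV)^{-1}\mathbf1,\qquad V=E^{\mathsf T}\Lambda^{-1}E.$$

By Jensen's inequality the last quadratic form is at most $m\bar V/(1+r\bar V)$, where $\bar V=\mathbf1^{\mathsf T}V\mathbf1/m$. This $\bar V$ is the average, over links $vw$ of the complement, of $\psi(\bar d_v)+\psi(\bar d_w)$, with $\psi(d)=d/[\alpha-(r+1)d]$. The function $\psi$ is increasing and convex, and $\bar d_v+\bar d_w\le m+1$. Hence $\bar V\le\psi(1)+\psi(m)$.

Both inequalities are equalities when the complement is a star, that is, for $\Gamma_j$. So $r\mathbf1^{\mathsf T}Y^{-1}\mathbf1\ge1$ for $\Gamma_j$. Its matrix $P(r)$ is then not positive definite, and $r_j\ge r$. ∎

We next determine which subgraphs can be present at time $T$. It is not enough to follow untouched links, because a switch creates two correlated links.

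Call a network *$a$-mobile* if each of its links takes part in at least $2aM$ accepted switches. For a set $F$ of disjoint pairs of stubs, the components of $F\cup\sigma_0$ are alternating paths and cycles. Let $|O|$ be the number of $F$-pairs on a cycle $O$. A pair in $F\cap\sigma_0$ counts as a cycle with $|O|=1$.

**Lemma 2.** *Let $0<a<a'<1$ and $\delta=(a'-a)/7$. Let $u_T(F)$ be the probability that $F\subset\sigma_T$ and that $\sigma_0,\dots,\sigma_{T-1}$ are $a'$-mobile. For all $T\ge0$ and $|F|=k\le\delta M$,*

$$u_T(F)\le\phi_T(F):=(\delta M)^{-k}\prod_O\left(1+w_{|O|}\right),\qquad w_i=\frac{\delta M\theta^i}{i^2},\quad\theta=e^{-2aT/M}.$$

*Proof.* The claim is clear for $T=0$ and for $F=\emptyset$. In an $a'$-mobile network containing $F$, at least $2a'Mk-k^2$ accepted switches destroy $F$. A switch that completes $F$ creates one or two of its pairs, and at most one switch creates a given pair. Therefore

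$$u_{T+1}(F)\le\Big(1-\frac{2a'k}M+\frac{k^2}{M^2}\Big)u_T(F)+\frac1{M^2}\Big[\sum_{e\in F}u_T(F-e)+\sum_{F'}u_T(F')\Big],$$

where $F'$ runs over the $k(k-1)$ switches of two pairs of $F$.

Deleting a pair creates no cycle, so $\phi_T(F-e)\le\delta M\phi_T(F)$. Since $w_i$ decreases with $i$, a switch can increase $\phi_T$ only by splitting a cycle off a component. Splitting a cycle of length $i$ off a path multiplies $\phi_T$ by $1+w_i$. Splitting a cycle of length $\ell$ into lengths $i\le\ell-i$ multiplies it by at most

$$1+w_i+w_{\ell-i}+\frac{w_iw_{\ell-i}}{w_\ell}\le1+\frac{6\delta M}{i^2}.$$

For each $i$ there are at most $k$ such switches. Hence $\sum_{F'}\phi_T(F')\le(k^2+10\delta Mk)\phi_T(F)$. By induction,

$$u_{T+1}(F)\le\Big(1-\frac{(2a'-13\delta)k}M\Big)\phi_T(F)\le e^{-2ak/M}\phi_T(F)\le\phi_{T+1}(F).\qquad∎$$

To count subgraphs we first break up the hubs. Fix $K\ge k_0$, and divide the stubs of each node of degree at least $2K$ into fixed groups of sizes in $[K,2K)$. Treating each group as a node gives the *split graph*. It is simple, and its degrees lie between $k_0$ and $\Delta=2K$. Below, $C$ denotes constants that may depend on fixed parameters but not on $N$.

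We sum $\phi_T(F)$ over sets $F$ of $k$ links whose set $W$ of end nodes, in the split graph, has size $v$. Expand the product in Lemma 2 by marking $z$ alternating cycles, containing $m$ links of $F$ in total. Each term is at most $\delta^{-k}M^{z-k}\theta^m$. Let $F_0$ consist of the $m$ links of $\sigma_0$ on marked cycles, and let $b$ be the number of components of $(W,F_0)$. The choices are counted as follows.

- The pair $(W,F_0)$ is determined by one node from each component and one bit for each stub met when exploring from these nodes. This gives at most $2^{\Delta v}(2M)^b/b!\le C^k(M/k)^b$ choices.
- The marked links join $F_0$ into $z$ alternating cycles. The number of ways is $2^{m-z}$ times the number of permutations of $m$ objects with $z$ cycles, and is at most $4^mk^{m-z}$.
- There are at most $2^{\Delta v}(2k)^{k-m}$ choices of the unmarked links.

The terms with given $(k,v,m,z,b)$ thus sum to at most

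$$C^k\,(M/k)^y\,\theta^m,\qquad y=b+z-k\le v+m-k.\tag{7}$$

Summation over $v,m,z,b$ can be absorbed in $C^k$.

*If $F$ is connected, then $y\le1$, and $y=1$ requires every cycle link of $F$ to be marked.* To see this, merge the components of $(W,F_0)$ that meet a common marked cycle. At least $b-m+z$ classes remain, and each marked link lies within a class. The $k-m$ unmarked links must connect the classes, which gives $y\le1$. In the case of equality they form a tree on the classes, so they are bridges of $F$.

Our first use of this count is to show that the constraints soon stop slowing the chain.

**Lemma 3.** *Fix $a'<1$ and $\varepsilon>0$. W.h.p. every $\sigma_T$ with $\varepsilon M\ln M\le T\le M^2$ is $a'$-mobile.*

*Proof.* A switch of a link $e$ with $e'$ can violate simplicity only if $e'$ meets an end of $e$ or a neighbor of one. By Eq. (1), there are $o(M)$ such $e'$.

A switch can disconnect the network only if $\{e,e'\}$ is the boundary of a set of nodes. The two switches of $e,e'$ cannot both disconnect it, since deleting $e,e'$ would then leave four components. Hence every connected simple network is $0.4$-mobile for large $N$. Equation (7) therefore applies with $a=0.3$ and no condition on the trajectory.

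Call $e,e'$ equivalent if they are equal or form a boundary. This is an equivalence relation, because boundaries are closed under symmetric difference. It suffices to exclude a class of size $\ell>\xi M$, for each fixed $\xi>0$.

All even subsets of such a class are boundaries, so deleting the class leaves at least $\ell$ components. Each contains at least one of the $2\ell$ freed stubs, and so at least $\ell/2$ components contain at most two. Of these, at least $\ell/4$ have total degree at most $8/\xi$. Each such component $W$ has $e(W)\ge(3|W|-2)/2$. Simplicity forces $|W|\ge4$, and hence $|W|\le\frac45e(W)$.

Take $K>8/\xi$, so that these components are not split. For any small fixed $\beta$, a union of them has $k\in[\beta M,2\beta M]$ links and $v\le4k/5$ nodes. Since $\theta\le\beta$ for large $N$, Eq. (7) bounds the probability of this by $\sum_kC^k(2\beta)^{k/5}$. For small $\beta$ this is exponentially small in $M$, and we can sum over $T$. ∎

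From now on $T=\lfloor\frac c2M\ln M\rfloor$.

**Lemma 4.** *Fix $K$, $\eta>0$, and an integer $J\ge1$ with $c>1/(J+1)$. There are constants $b_1$ and $\eta'>0$ such that, for every fixed $b_2$, the split graph at time $T$ w.h.p. has the following properties.*

*(i) Every connected subgraph with $k\in[b_1,\eta'M]$ links has at least $(1-\eta)k$ nodes.*

*(ii) Every connected subgraph with at most $b_2$ links, and with more links than nodes, has at most $J$ cycle links.*

*Proof.* Restart the chain at time $\lceil\varepsilon M\ln M\rceil$. By Lemma 3 we may use Eq. (7) with any $a<1$. Choose $a$ and $\varepsilon$ so that $\theta\le M^{-c'}$ with $c'>1/(J+1)$.

For (i), let $v<(1-\eta)k$. If $m\le\eta k/2$, then $y\le-\eta k/2$, and Eq. (7) is at most $[C(k/M)^{\eta/2}]^k$. Otherwise $y\le1$ bounds it by $M(CM^{-c'\eta/2})^k$. Both sums over $k$ tend to zero if $\eta'$ is small and $b_1$ is large.

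For (ii), take a subgraph that violates the claim. If $y=1$, then $m\ge J+1$, and Eq. (7) is $O(M\theta^{J+1})$. If $y\le0$ and $m\ge1$, it is $O(\theta)$. If $m=0$, then $y\le v-k\le-1$, and it is $O(1/M)$. All three bounds tend to zero. ∎

We now turn to eigenvectors spread over much of the network. For these we compare $\sigma_T$ with a uniformly random pairing $\tilde\sigma$, with no constraints.

**Lemma 5.** *For each $\beta>0$, the pairings $\sigma_T$ and $\tilde\sigma$ can be coupled so that w.h.p. they differ in at most $\beta M$ links.*

*Proof.* An accepted step applies a random transposition of stubs to the pairing. Let $\pi$ be the product of the last $C_1M$ proposed transpositions, with $C_1$ a fixed integer. By Lemma 3, w.h.p. only $o(M)$ of these are rejected. A common transposition preserves the number of links in which two pairings differ, and a rejection raises it by at most two. Hence $\sigma_T$ differs from $\pi(\sigma_{T-C_1M})$ in $o(M)$ links.

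View $\pi$ as a shuffle of $2M$ cards. Before shuffling, arrange $\lceil\beta M/4\rceil$ fixed cards uniformly among their positions, and mark them. Then follow Broder's rule [15]: mark the first selected card if the second is marked or is the same card. This rule keeps the marked cards uniformly arranged, given the identities and positions of the unmarked ones.

While more than $\beta M/4$ cards are unmarked, each step marks a new one with probability bounded below. For large $C_1$, w.h.p. at most $\beta M/4$ remain at the end. Swap each of these in turn with a uniform choice among itself and the marked cards, and mark it.

The result is a uniform permutation, independent of $\sigma_{T-C_1M}$. W.h.p. it differs from $\pi$ on at most $3\beta M/4+1$ cards. Applying it to $\sigma_{T-C_1M}$ gives $\tilde\sigma$. ∎

The next lemma is proved by exposing links one at a time while keeping a quadratic form positive. For regular graphs, the same form is used in the deterministic construction of Ref. [16], and the use of a trace of the inverse as a barrier goes back to Ref. [17]. Inequality (4) is what allows irregular degrees here.

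**Lemma 6.** *Let the degrees $d_v$ lie between $1$ and a fixed $\Delta\ge2$, and fix $|r|>1$ and $\varepsilon,\beta>0$. W.h.p. the graph of $\tilde\sigma$ has a set $Z$ of at most $\beta M$ nodes such that $\langle f,P(r)f\rangle\ge-\varepsilon\|f\|^2$ for all $f$ that vanish on $Z$ and, if $r>1$, satisfy $\langle d,f\rangle=0$.*

*Proof.* Pair two uniformly chosen free stubs at a time, while the number $l$ of free stubs exceeds $\beta M/2$. Let $t=\lfloor\ln M/(10\ln\Delta)\rfloor$, so that balls of radius $2t$ have at most $M^{1/4}$ nodes.

Call a new link $uv$ *near* if $u,v$ are within distance $2t$ in the exposed graph. In that case we *pin* $u$ and $v$, meaning that all functions must vanish there from then on. Given either end, a link is near with probability $O(M^{-3/4})$. So w.h.p. $o(M)$ nodes are pinned. Balls of radius $t$ in the exposed graph on unpinned nodes are trees.

Let $p_v$ be the fraction of free stubs that belong to $v$. On functions vanishing at pinned nodes, define

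$$H(f)=H_0(f)+(1-r)\,l\,\langle p,f\rangle^2+\max(r-1,0)\frac{\langle d,f\rangle^2}{2M},$$

$$H_0(f)=(r^2-1+\varepsilon)\|f\|^2+\sum_{uv\text{ exposed}}\left(f_u^2+f_v^2-2rf_uf_v\right).$$

Initially $H\succeq(r^2-1)I$. It suffices to show that $H$ stays positive, since we can then let $Z$ consist of the pinned nodes and the nodes with free stubs.

Let $G=H^{-1}$, extended by zero on pinned nodes, and let $\Phi=\operatorname{tr}G^\nu$ for an integer $\nu$ chosen below. We analyze one step from a state with $H\succ0$ and $\Phi\le M^2$, so that $\|G\|\le M^{2/\nu}$.

*Local estimate.* Take a constant $C_0\ge\|H_0\|$. For an unpinned node $u$, put

$$x=C_0^{-1}\sum_{i<t}(I-H_0/C_0)^ie_u.$$

For $f$ supported in the ball of radius $t$ about $u$, Eq. (4) gives $H_0(f)\ge\varepsilon\|f\|^2+(r^2-1)\max f^2$. Consequently

$$\|x\|\le\frac1\varepsilon,\qquad x_u\le\frac1{r^2-1+\varepsilon},\qquad\|H_0x-e_u\|\le(1-\varepsilon/C_0)^t.$$

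The entries of $H-H_0$ are $O(1/M)$, so $\|(H-H_0)x\|=O(M^{-3/8})$. Thus $\|Hx-e_u\|=O(M^{-\kappa})$ for some $\kappa\in(0,1/4)$ independent of $\nu$. Fix $\nu>2/\kappa$. Then $\|Ge_u-x\|=o(1)$, and uniformly

$$\|Ge_u\|\le C,\qquad G_{uu}\le\frac1{r^2-1+\varepsilon}+o(1),\qquad G_{uv}=o(1)\ \text{ if $uv$ is not near}.\tag{8}$$

*One step.* Primes denote values after exposing $uv$. Set

$$a=e_u-p,\qquad b=e_v-p,\qquad\Pi=e_ue_u^{\mathsf T}+e_ve_v^{\mathsf T}+\operatorname{diag}p.$$

With $X=\langle a,f\rangle$ and $Y=\langle b,f\rangle$, direct expansion gives

$$H'(f)-H(f)=X^2+Y^2-2rXY+\frac{1-r}{l-2}(X+Y)^2.\tag{9}$$

Suppose $uv$ is not near. By Eq. (8) and $\|p\|^2=O(1/M)$, the Gram matrix of $a,b$ with respect to $G$ is at most $(r^2-1)^{-1}I$. Equivalently, $H(f)\ge(r^2-1)(X^2+Y^2)$. Since $r^2>|r|$, Eq. (9) then shows that $H'\succ0$.

For any $w$, put $h=Gw$. The variational formula for the inverse gives

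$$\langle w,(G-G')w\rangle=\min_f\big[H(f-h)+H'(f)-H(f)\big].$$

Let $X_0=\langle a,h\rangle$ and $Y_0=\langle b,h\rangle$. Up to an error $O(1/M)(X_0^2+Y_0^2)$, the right side is at least

$$\min_{X,Y}\Big\{(r^2-1)\big[(X-X_0)^2+(Y-Y_0)^2\big]+X^2+Y^2-2rXY\Big\}=-2(r-r^{-1})X_0Y_0.$$

Hence $G'\preceq G+G\Theta G$, where

$$\Theta=(r-r^{-1})(ab^{\mathsf T}+ba^{\mathsf T})+(C/M)\Pi.$$

If $uv$ is near, Eq. (9) gives $H'\succeq H-Cpp^{\mathsf T}$ on functions vanishing at $u,v$. Here $\langle p,Gp\rangle=o(1)$, and restriction to a subspace can only decrease the inverse. So again $H'\succ0$ and $G'\preceq G+G\Theta G$, now with $\Theta=C\Pi$.

In both cases $-C\Pi\preceq\Theta\preceq C\Pi$. Averaging over the new link gives

$$\mathbb E\,\Pi\preceq\frac CMI,\qquad\mathbb E\,[\mathbf1_{\rm near}\Pi]\preceq CM^{-7/4}I,\qquad\mathbb E\,ab^{\mathsf T}=-\frac{\mathbb E\,aa^{\mathsf T}}{l-1}.$$

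Therefore $\mathbb E\,\Theta\preceq CM^{-7/4}I$.

*The potential.* Expand the right side of $\Phi'\le\operatorname{tr}(G+G\Theta G)^\nu$. The linear term has mean $\nu\operatorname{tr}(G^{\nu+1}\mathbb E\,\Theta)\le C\Phi/M$.

A term with $m\ge2$ factors $\Theta$ has the form $\operatorname{tr}(\Theta G^{n_1}\cdots\Theta G^{n_m})$, with $2\le n_i\le\nu$ and $\sum n_i=\nu+m$. Its modulus is at most $C\prod_i\operatorname{tr}(\Pi G^{n_i})$. The sequence $\operatorname{tr}(\Pi G^n)$ is log-convex in $n$, and it is bounded at $n=2$ by Eq. (8). Since $\sum(n_i-2)\le\nu-2$, the product is at most $C[1+\operatorname{tr}(\Pi G^\nu)]$.

It follows that $\mathbb E(\Phi'+M)\le(1+C/M)(\Phi+M)$. Initially $\Phi=O(M)$, and there are at most $M$ steps. By optional stopping, $\Phi$ ever exceeds $M^2$ with probability $O(1/M)$. ∎

**Proof of the lower bounds in the Theorem.** A function on the network lifts to the split graph with the same values of $\langle f,Af\rangle$ and $\langle f,Df\rangle$. It therefore suffices to study $Q=\rho D\mp A$ on the split graph, for a constant $\rho\ge2\sqrt q/k_0$. Because all degrees are at least $k_0$,

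$$\frac{R+q/R}{k_0}\,D\mp A\ \succeq\ \frac{P(\pm R)}R\qquad(R>1).\tag{10}$$

In particular, $Q\succeq P(\pm\sqrt q)/\sqrt q$.

We combine the lemmas by IMS localization [18]. Given a set $Z$ and an integer $\ell$, put $\vartheta_v=\frac\pi2\min(\operatorname{dist}(v,Z)/\ell,1)$. The function $f\sin\vartheta$ vanishes on $Z$, and $f\cos\vartheta$ is supported within distance $\ell$ of $Z$. Since $1-\cos(\vartheta_u-\vartheta_v)\le2/\ell^2$ on every link,

$$Q(f)\ge Q(f\sin\vartheta)+Q(f\cos\vartheta)-2\ell^{-2}\langle f,Df\rangle.\tag{11}$$

Fix $J\ge1$ with $c>1/(J+1)$, and fix $\varepsilon>0$. Take $\ell$ large and $\eta$ small, and let $b_1,\eta'$ be given by Lemma 4.

Let $Z$ be the set from Lemma 6 for $r=\pm\sqrt q$, together with the ends of all links in which $\sigma_T$ and $\tilde\sigma$ differ. Choose $\beta$ in Lemmas 5 and 6 so small that the $\ell$-neighborhood $U$ of $Z$ spans at most $\eta'M$ links.

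Adapting Friedman's term [10], call a connected subgraph a *tangle* if it has fewer than $b_1$ links and more links than nodes. Let $Z_1$ be the set of nodes in tangles, and $U_1$ its $\ell$-neighborhood. Apply Eq. (11) with $Z$, and then apply it with $Z_1$ to the part supported in $U$. This leaves three functions $f_1,f_2,f_3$ with $f_1^2+f_2^2+f_3^2=f^2$.

The function $f_1$ vanishes on $Z$. Lemma 6 gives $Q(f_1)\ge-\varepsilon\|f_1\|^2$. For the upper sign this requires one linear condition on $f$, and for the lower sign none.

The function $f_2$ is supported in $U\setminus Z_1$. By Lemma 4(i) and the absence of tangles, every subset $W$ of this set has $e(W)\le|W|/(1-\eta)$. For small $\eta$, Eq. (4) gives $Q(f_2)\ge-\varepsilon\|f_2\|^2$.

The function $f_3$ is supported in $U_1$. Each component of the graph induced on $U_1$ has diameter below $J(2\ell+2b_1+1)$. Otherwise a geodesic of that length would pass within distance $\ell$ of $J+1$ disjoint tangles, and joining them to it would contradict Lemma 4(ii). The components thus have bounded size. Each contains a tangle, so by Lemma 4(ii) it has at most $J$ cycle links. We now choose $\rho$ so that $Q(f_3)\ge0$.

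For the second claim in (a), take $J=j$ and $\rho=1-g_j/k_0$. By Lemma 1, the matrices $P(\pm R_j)$ of each component are positive semidefinite. The degrees in the whole split graph are no smaller, so Eq. (10) gives $Q(f_3)\ge0$. As $\varepsilon$ and $1/\ell$ are arbitrarily small, the min-max principle gives $\mu_2\ge1-\rho-o(1)$ and $\mu_N\le1+\rho+o(1)$. The bound on $\lambda_2$ follows from $\lambda_2\ge k_0\mu_2$.

For the third claim, take $J=\lfloor1/c\rfloor$ and $K>6J+3$. A connected set $W\subset U_1$ with total degree $d(W)$ spans at most $|W|+J$ links. Its boundary therefore has $|\partial W|\ge d(W)/3-2J$ links.

Also $|\partial W|\ge1$. If $W$ contains a split node, this follows from the previous bound, and otherwise it follows from connectivity of the network. Hence $|\partial W|\ge d(W)/(6J+3)$.

The Dirichlet form of Cheeger's inequality [19] states that $\langle f,Lf\rangle\ge\frac12h^2\langle f,Df\rangle$ if $|\partial W|\ge h\,d(W)$ for all subsets $W$ of the support of $f$. We may thus take $1-\rho=\frac12(6J+3)^{-2}$, which respects $\rho\ge2\sqrt q/k_0$. Since $c<1/6$, this exceeds $c^2/85$, and so $\mu_2\ge c^2/100$ w.h.p. ∎

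**Proof of the upper bounds.** Let $\Gamma$ be a single node, or $\Gamma_j$ with $j<j_0$. Attach trees of depth $\ell$ to it so that every node not at depth $\ell$ has degree $k_0$, and call the result $\Gamma^\ell$.

Suppose that at time $T-M$ the network has $X\to\infty$ disjoint copies of $\Gamma$ on nodes of degree $k_0$. We claim that at time $T$ it w.h.p. has two disjoint copies of $\Gamma^\ell$ on such nodes.

We may assume $X=o(N)$. Grow each copy by adding the $h$ tree links in a fixed order, starting from $\Gamma$. A copy *dies* if one of its links is removed. It *advances* if a switch joins its next required stub to a node of degree $k_0$ outside all copies.

There are at least a constant times $M$ such switches, and by Lemma 3 only an arbitrarily small fraction are rejected. Thus, until a stopping time that w.h.p. does not occur, each live copy dies with conditional probability at most $C/M$ per step. If incomplete, it advances with probability at least $1/(CM)$.

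Give each live copy a score: the probability that a chain with exactly these two rates, started from its present stage, is alive and complete at time $T$. The score is nondecreasing in the stage, so the total score is a submartingale. It starts above a constant times $X$. Each step affects $O(1)$ copies, and affects any with probability $O(X/M)$. The martingale part thus has total variance $O(X)$, and Chebyshev's inequality proves the claim.

In the two copies, the sets of nodes at depth below $\ell$ are disjoint and nonadjacent. So $\lambda_2$ is at most $k_0$ minus the largest adjacency eigenvalue of $\Gamma^{\ell-1}$.

For a single node, this eigenvalue tends to $2\sqrt q$ as $\ell\to\infty$. The tree is bipartite, so alternating signs also give $\mu_N\ge1+2\sqrt q/k_0-o(1)$. This proves the first claim in (a), and the first claim in (b) when $r_j\le\sqrt q$.

If $r_j>\sqrt q$, extend the null vector of $P(r_j)$ on $\Gamma_j$ to the attached trees, dividing by $r_j$ at each level. This gives a square-summable adjacency eigenvector of $\Gamma_j^\infty$ with eigenvalue $r_j+q/r_j$. Truncating it yields $\lambda_2\le g_j+o(1)$, provided that many copies of $\Gamma_j$ survive to time $T-M$.

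It remains to choose the initial network. A *bead* is a complete graph on $k_0+1$ nodes with one link removed. It contains $\Gamma_j$ for every $j<j_0$. Form beads from about half the nodes of degree $k_0$, and join them in a chain.

The remaining degrees have even sum and satisfy the Erdős–Gallai inequalities [20] for large $N$. Indeed, by Eq. (1), the $h$ largest sum to at most $N/4$ when $h\le\varepsilon N$ with $\varepsilon$ small, while $h(h-1)\ge2M$ for larger $h$. Since these degrees are at least three, they have a connected simple realization. Splice the chain into one of its links.

Any $j$ given links are untouched up to time $T-M$ with probability $(1-j/M)^{2(T-M)}$, which is of order $M^{-jc}$. For disjoint sets of links these events are negatively correlated. If $jc<1$, Chebyshev's inequality shows that the number of surviving copies of $\Gamma_j$ diverges w.h.p. This proves the first claim in (b).

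If $c<1/j_0$, put $h=\lceil1/(j_0c)\rceil-1$. A segment of $h$ beads has fewer than $hj_0<1/c$ links, so a diverging number of disjoint segments survive to time $T$. Each has only two outgoing stubs, so two of them are nonadjacent. On each of these two, assign the value $\sin[\pi i/(h+1)]$ to the $i$th bead. This gives

$$\lambda_2\le\frac{\pi^2}{(k_0+1)(h+1)^2}\le3j_0^2c^2.\qquad∎$$

We can now read off the consequences for dynamics. For oscillators with normalized inputs, synchronizability is measured by $R_\mu=\mu_N/\mu_2$ [1,2]. For linear consensus, the relaxation time is $1/\lambda_2$. Under our assumptions, at any time $T\ge(1+\varepsilon)T_*$ and from any initial network,

$$R_\mu\to\frac{k_0+2\sqrt{k_0-1}}{k_0-2\sqrt{k_0-1}},\qquad\frac1{\lambda_2}\to\frac1{k_0-2\sqrt{k_0-1}}$$

in probability. The eigenvalues $\lambda_2,\mu_2,\mu_N$ are bounded, so their variances vanish. They are therefore averageable in the sense of Ref. [1], in the distribution that the algorithm actually produces. At time $(1-\varepsilon)T_*$, starting from the chain of beads, both dynamical quantities stay above these limits by a fixed amount.

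For $k_0=3$, the case simulated in Ref. [1], the threshold is $T_*=\frac1{10}M\ln M$. The last harmful subgraph is a pair of triangles sharing a link, which holds $\lambda_2$ at $g_5\approx0.164$ instead of $g_*\approx0.172$. At the threshold, about $M^{4/5}$ of the original links have never been selected. The extreme eigenvalues thus equilibrate in one fifth of the time needed to touch every link.

In summary, for the degree sequences considered here, no fixed number of switches per link equilibrates the spectral gap from every start. The number needed is asymptotically $\ln M/(2j_*)$, whatever the tail of the degree distribution. These are limits for large $N$, and the finite-size corrections are expected to decay very slowly [11]. We have not determined the gap at the jump points $c=1/j$, its exact value for $c<1/j_0$, or whether $\mu_N$ equilibrates earlier than $\mu_2$.

---

[1] D.-H. Kim and A. E. Motter, Phys. Rev. Lett. **98**, 248701 (2007).

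[2] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002); A. E. Motter, C. Zhou, and J. Kurths, Phys. Rev. E **71**, 016116 (2005).

[3] C. W. Wu, Phys. Lett. A **346**, 281 (2005); F. M. Atay, T. Bıyıkoğlu, and J. Jost, IEEE Trans. Circuits Syst. I **53**, 92 (2006).

[4] R. Milo, N. Kashtan, S. Itzkovitz, M. E. J. Newman, and U. Alon, arXiv:cond-mat/0312028.

[5] C. Cooper, M. Dyer, and C. Greenhill, Combin. Probab. Comput. **16**, 557 (2007); P. Gao and C. Greenhill, Discrete Appl. Math. **291**, 143 (2021).

[6] K. Tikhomirov and P. Youssef, *Regularized modified log-Sobolev inequalities and comparison of Markov chains* (2022); S. J. Robertson, arXiv:2610.09506.

[7] T. Feder, A. Guetz, M. Mihail, and A. Saberi, in *Proc. FOCS* (2006).

[8] S. Olesker-Taylor, *Cutoff for rewiring dynamics on perfect matchings*, Ann. Appl. Probab. **33** (2023), and references therein.

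[9] Z. Allen-Zhu, A. Bhaskara, S. Lattanzi, V. Mirrokni, and L. Orecchia, in *Proc. SODA* (2016); G. Giakkoupis, in *Proc. STOC* (2022).

[10] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008); C. Bordenave, Ann. Sci. Éc. Norm. Supér. **53**, 1393 (2020).

[11] A. N. Samukhin, S. N. Dorogovtsev, and J. F. F. Mendes, Phys. Rev. E **77**, 036115 (2008).

[12] A. Saade, F. Krzakala, and L. Zdeborová, in *Advances in Neural Information Processing Systems* **27** (2014).

[13] H. Bass, Int. J. Math. **3**, 717 (1992); M. Kotani and T. Sunada, J. Math. Sci. Univ. Tokyo **7**, 7 (2000).

[14] P. Rowlinson, Linear Algebra Appl. **110**, 43 (1988); A. K. Kelmans, Acta Math. Acad. Sci. Hungar. **37**, 77 (1981); R. P. Stanley, Linear Algebra Appl. **87**, 267 (1987).

[15] P. Diaconis, *Group Representations in Probability and Statistics* (IMS, Hayward, 1988), Chap. 4.

[16] OpenAI, *Deterministic nonbipartite Ramanujan graphs in every fixed degree*, preprint (2026), github.com/openai/math.

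[17] J. Batson, D. A. Spielman, and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

[18] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators* (Springer, Berlin, 1987), Chap. 3. For the stability of near-Ramanujan graphs under sparse changes, see also N. Alon, Combinatorica **41**, 447 (2021).

[19] F. Chung, Linear Algebra Appl. **423**, 22 (2007).

[20] P. Erdős and T. Gallai, Mat. Lapok **11**, 264 (1960). A nonincreasing sequence with even sum is realized by a simple graph if and only if $\sum_{i\le h}d_i\le h(h-1)+\sum_{i>h}\min(d_i,h)$ for all $h$.
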